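# How Sparse Can the Perturbation Be? Sharp Sample Thresholds for Sparse SAM and the Optimality of the 2:4 Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Sharpness-Aware Minimization perturbs only the weights selected by a mask, which may be unstructured, structured or $N{:}M$. Its known convergence and generalization bounds do not distinguish these patterns. We determine how many samples each pattern needs in noiseless sparse regression with a diagonal linear network, random sign features and batch size one. With the Fisher mask, the algorithm converges to an interpolator minimizing a norm defined by the pattern. The resulting thresholds obey a square-root law: for every sparse signal, $N=\sqrt M$ needs the fewest samples to leading order. Thus 2:4 is optimal on groups of four. For sufficiently sparse signals it costs less than one extra sample per nonzero coefficient over dense SAM, and on clustered signals it saves up to a factor of four. For unstructured masks we find the exact sparsity up to which masking costs nothing.

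## 1 Introduction

An over-parameterized network can fit its training set in many ways, and the optimizer decides which fit is returned. Sharpness-Aware Minimization (SAM) [2] influences this choice by evaluating each gradient at perturbed weights.

Mi *et al.* [1] observe that much of the perturbation can be removed with little loss of accuracy. Their method SSAM-F perturbs the weights of largest Fisher information, subject to an unstructured, structured or $N{:}M$ pattern. Accuracy in their experiments varies with the pattern and the sparsity, but neither appears in their bounds. This leads to a question:

> *How many training samples does a mask pattern cost, and which pattern is best?*

We answer it for diagonal linear networks, a standard model for the generalization benefit of SAM [5]. One might expect a hardware constraint such as 2:4 only to hurt. In this model it can beat both the unstructured mask and the full perturbation.

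Our contributions are as follows.

- We identify the limit of SSAM-F for every family of masks. The result holds for the discrete algorithm, with a fixed small radius and a periodically refreshed mask (Theorem 1).
- We compute the sharp sample threshold of every pattern on groups of $M$ weights (Theorems 2 and 3).
- We prove that $\sqrt M{:}M$ is the best $N{:}M$ pattern for every sparse signal, and find its exact worst-case excess over SAM. For nonnegative signals it is minimax among all patterns on $M$ weights (Theorem 4).
- We give the critical sparsity of unstructured masks in closed form, and the cost of higher sparsity for unstructured and structured masks (Theorem 5).

## 2 Related Work

**Implicit bias of SAM.** Near a manifold of minima, full-batch SAM reduces the top Hessian eigenvalue [3, 4], and SAM with batch size one reduces the trace [3]. Its bias on diagonal networks is studied in [5, 6]. On these networks, the trace regularization caused by label noise yields sparse recovery [7]. Our convergence proof uses the relative entropy potential familiar from gradient descent on squared weights [8].

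**Partial perturbation.** Besides [1], there are methods that perturb only normalization layers [9] or sampled layers [10]. We know of no earlier sample threshold for Fisher masks, or proved statistical separation between their patterns.

**Thresholds in sparse recovery.** The threshold $2r\log(d/r)$ for $\ell_1$ minimization is due to Donoho and Tanner [11]. We use the statistical dimension of Amelunxen *et al.* [12] and the universality theorem of Oymak and Tropp [13]. The norm induced by unstructured masks is an ordered weighted $\ell_1$ norm, for which [14] gives upper bounds.

The closest statistical work is that of Jalali *et al.* [15], which follows [16]. Their multi-task penalty combines $\ell_1$ and $\ell_\infty$ by infimal convolution, and at weight ratio $N$ it is the sum of the $N$ largest magnitudes in each group. For two tasks and ratio $\sqrt2$, they prove a sharp support recovery threshold that improves on both components. The square-root tuning for groups of two is therefore theirs. For more tasks they give sufficient conditions. We obtain matching bounds for all group sizes and arbitrary patterns, for exact recovery from a single design.

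## 3 Rethinking the Mask in Sparse SAM

### 3.1 Preliminary

The data are $x_i\in\{\pm1\}^d$ and $y_i=x_i^\top\beta^*$ for $i\le n$, and $X$ has rows $x_i^\top$. The signal $\beta^*$ has $r$ nonzero entries and density $p=r/d$. We write $\beta^+,\beta^-$ for positive and negative parts, $\|\cdot\|$ for the Euclidean norm, and $g$ for a standard Gaussian vector.

The network has weights $w=(w_+,w_-)\in\mathbb R^{2d}$ and predictor $\beta=w_+\odot w_+-w_-\odot w_-$. Put
$$z=w\odot w,\qquad a_i=(x_i,-x_i),\qquad e_i(z)=a_i^\top z-y_i,\qquad f_i(w)=\tfrac14e_i(z)^2 .$$

Let $\mathcal M\subseteq\{0,1\}^{2d}$ be the family of allowed masks. On example $i$, the explicit form of SSAM-F [1] takes the step
$$w\leftarrow w-\eta\,\nabla f_i\Big(w+\rho\,m\odot\frac{\nabla f_i(w)}{\|\nabla f_i(w)\|}\Big).\tag{1}$$
At epochs $0,T_m,2T_m,\dots$, the mask is reset to a maximizer of $m^\top\hat F$ over $\mathcal M$. Here the empirical Fisher information $\hat F$ is the average of $\nabla f_i\odot\nabla f_i$ over any nonempty set of examples.

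### 3.2 Rethinking the Masked Step

**Which weights are selected?** Since $\nabla f_i=e_i\,a_i\odot w$, the vector $\hat F$ equals $z$ times a mean squared residual. The mask therefore attains
$$R(z)=\max_{m\in\mathcal M}m^\top z .$$
We keep this rule when $\hat F=0$. At an interpolator the Hessian has diagonal $2z$, so $2R$ is the largest Hessian trace that an allowed mask can cover.

**What does the step do to them?** Let $s=\operatorname{sgn}e_i$ and $h=\rho/\|w\|$. The normalized gradient is $s\,a_i\odot w/\|w\|$, and we take $s=1$ when $e_i=0$. The perturbed weights are $w\odot(\mathbf 1+hs\,m\odot a_i)$. Substituting them in (1) gives exactly
$$w\leftarrow w\odot(\mathbf 1-\eta b),\qquad b=c\,(s a_i+hm),\tag{2}$$
where $c=|e_i|+2h\,m^\top z+h^2s\,(m\odot a_i)^\top z$. Thus SSAM-F fits the example and applies weight decay to the selected weights.

## 4 Methodology

We first attach a norm to each pattern and then analyze the algorithm through it. All proofs are in the Supplementary Materials.

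### 4.1 Patterns and their norms

Define
$$\Omega(\beta)=R(\beta^+,\beta^-),\qquad J(\tau)=\mathbb E\operatorname{dist}^2\big(g,\tau\,\partial\Omega(\beta^*)\big),\qquad n^*=\inf_{\tau\ge0}J(\tau).$$
Dense SAM has $\mathcal M=\{\mathbf 1\}$ and $\Omega=\|\cdot\|_1$. We write $n^*_{\rm SAM}$ for its value of $n^*$.

**Local patterns.** Cut each half of $w$ into groups $G$ of $M$ consecutive entries. Each group takes its own mask from a fixed family $\mathcal P\subseteq\{0,1\}^M$ that covers every coordinate. The $N{:}M$ pattern consists of all masks with $N$ ones.

**Structured and unstructured patterns.** Cut each half of $w$ into blocks of length $B$, and perturb $k=2\gamma d/B$ whole blocks. The sparsity is $1-\gamma$, and $B=1$ is the unstructured case. We assume that $d/M$, $d/B$ and $k$ are positive integers.

### 4.2 Theoretical analysis

**Assumption 1.** *(Nondegeneracy.)* The labels are not all zero, and no initial weight is zero.

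**Assumption 2.** *(Schedule.)* Epoch $t$ visits each example once, in any order, with step size $\eta_t>0$. Moreover $\sum_t\eta_t=\infty$.

**Theorem 1.** *Under Assumptions 1 and 2, there are $\rho_0,\kappa>0$, depending on the data, $\mathcal M$, $T_m$ and the initialization, with the following property. If $0<\rho\le\rho_0$ and $\sum_t\eta_t^2\le\kappa$, the predictor of SSAM-F converges to a solution of*
$$\min\{\Omega(\beta):X\beta=y\}.$$

Together with [12, 13], this makes $n^*$ the sample threshold of the algorithm.

**Theorem 2.** *Fix $c_0,\xi\in(0,1)$. Suppose $\Omega$ is a norm with $\Omega\ge c_0\|\cdot\|$, and $n^*\ge c_0d$. Let $X$ have independent uniform signs, and let $n\le d$ tend to infinity. With probability tending to one:*

1. *if $n\ge(1+\xi)n^*$, every run covered by Theorem 1 converges to $\beta^*$;*
2. *if $n\le(1-\xi)n^*$, no such run does.*

These hypotheses hold in all the regimes below if $d\to\infty$ first, with $p$ and the pattern fixed. It remains to compute $n^*$.

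For a local pattern, let $\mathcal P^\downarrow$ be the set of nonnegative vectors dominated by a point of $\operatorname{conv}\mathcal P$. For $z\in\mathbb R^M_{\ge0}$, set
$$\phi(z)=\max_{m\in\mathcal P}m^\top z,\qquad \lambda=\min_{z\ge0,\ \|z\|=1}\phi(z),$$
$$\sigma(z)=\min\{\|u\|^2:u\in\mathcal P^\downarrow,\ u^\top z=\phi(z)\}.$$

**Theorem 3.** *For every local pattern, as $p\to0$, uniformly in $d$ and $\beta^*$,*
$$n^*=(1+o(1))\,\frac{2\log(1/p)}{\lambda^2}\sum_G\big[\sigma(\beta_G^{*+})+\sigma(\beta_G^{*-})\big].\tag{3}$$

In particular, $n^*_{\rm SAM}\sim2r\log(1/p)$. Our main result compares the patterns.

**Theorem 4 (square-root law).** *Fix $M$ and let $p\to0$.*

**(a)** *Suppose group $G$ of $\beta^*$ has $j_G^+$ positive and $j_G^-$ negative entries, all distinct. Then*
$$n^*_{N:M}=(1+o(1))\,2\log(1/p)\,\max\Big\{1,\frac M{N^2}\Big\}\sum_G\big[\min(j_G^+,N)+\min(j_G^-,N)\big].$$

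**(b)** *For every signal, with or without ties, the leading term of $n^*_{N:M}$ is nonincreasing for $N\le\sqrt M$ and nondecreasing for $N\ge\sqrt M$.*

**(c)** *For every local pattern, some nonnegative signal has $n^*\ge(\sqrt M-o(1))\,2\log(1/p)$ per nonzero group. If $M$ is a square, the pattern $\sqrt M{:}M$ needs at most $(\sqrt M+o(1))\,2\log(1/p)$ per nonzero group for every nonnegative signal.*

**(d)** *If $M=N^2\ge4$, then for every signal*
$$n^*_{N:M}\le n^*_{\rm SAM}+\Big[\frac{N-1}2+2\log\Big(1+\frac1M\Big)+o(1)\Big]r .$$
*Equality holds if each nonzero group has exactly $N$ nonzero entries, all positive. For 2:4 the constant is $0.946\ldots$*

Two effects compete in (a). A small $N$ caps the price of a group that carries signal. A small $N$ also weakens the penalty on an error spread evenly over an empty group. Such an error becomes cheaper than a single spike of the same Euclidean length exactly when $N<\sqrt M$.

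For the other patterns, let $\tau_p>0$ solve $p\tau=(1-p)\,\mathbb E(|g_1|-\tau)_+$, and put
$$\gamma_c(p)=\frac{1-p}{\sqrt{2\pi}\,\tau_p},\qquad \mu_B=\mathbb E\max(0,g_1,\dots,g_B).$$

**Theorem 5.** *Fix $B$, and let $d\to\infty$ with $p\in(0,1)$ and $\gamma$ fixed.*

**(a)** *Let $B=1$ and $\gamma\ge p/2$. If $\gamma\ge\gamma_c(p)$, then $n^*=n^*_{\rm SAM}+o(d)$. If $\gamma<\gamma_c(p)$, then $\liminf\,(n^*-n^*_{\rm SAM})/d>0$.*

**(b)** *If subsequently $p\to0$, with $\gamma=\gamma(p)$ satisfying $p/\gamma^2\to0$, then*
$$n^*=(1+o(1))\,r\max\big\{2\log(1/p),\ \mu_B^2/\gamma^2\big\}.$$

**(c)** *If $\gamma\le\sqrt p$ and $Bp\le1/2$, then $n^*\ge c_Bd$, where $c_B>0$ depends only on $B$.*

## 5 Evaluation of the Patterns

This section evaluates the formulas. We report no training runs.

**$N{:}M$ masking.** The table gives the limit of $n^*/n^*_{\rm SAM}$ as $p\to0$ for the four patterns tested in [1]. Runs of nonzero entries are aligned with the groups.

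| Nonzero entries of $\beta^*$ | 1:8 | 1:4 | 1:2 | 2:4 |
|---|---|---|---|---|
| At most one per group of eight | 8 | 4 | 2 | 1 |
| Runs of eight, positive and distinct | 1 | 1 | 1 | 1/2 |
| Runs of eight, positive and equal | 1/8 | 1/4 | 1/2 | 1/4 |

An unstructured mask of any fixed sparsity has ratio 1 in every row. So 1:2, 2:4 and the 50% unstructured mask behave differently, although they perturb equally many weights.

**Unstructured and structured masking.** For $p=0.1$, $0.01$ and $0.001$, the critical sparsity $1-\gamma_c$ is about $68.5\%$, $79.7\%$ and $84.9\%$. As $p\to0$, blocks of length $B$ multiply the critical perturbed fraction by $\mu_B/\mu_1$, which grows like $\sqrt{4\pi\log B}$.

## 6 Conclusion

On diagonal linear networks, the Fisher mask turns a hardware pattern into a norm, and this norm fixes the sample threshold. On groups of four, perturbing two weights is optimal to leading order and can be much better than perturbing all four.

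The results require sign features, noiseless labels and batch size one, and they give no bound on training time. They do not cover the dynamic mask or the implicit implementation of [1].

# Supplementary Materials

## A Missing Proofs

### A.1 Proof of Theorem 1

Minimizing $R$ over $\{z\ge0:e_i(z)=0\text{ for all }i\}$ is a feasible linear program that is bounded below. Let $R^*\ge0$ be its value and $\mathcal Z^*$ its solution set. Write $\bar e=\frac1n\sum_i|e_i|$.

**Lemma 1.** *There is $\Lambda\ge1$ such that $R^*-R(z)\le\Lambda\bar e(z)$ for all $z\ge0$.*

*Proof.* Duality gives a multiplier $\nu$ with $R(z)+\sum_i\nu_ie_i(z)\ge R^*$ for all $z\ge0$. Take $\Lambda=\max(1,n\|\nu\|_\infty)$. ∎

Fix $z^\circ\in\mathcal Z^*$ and define, with $0\log0=0$,
$$V(z)=\sum_j\big[z_j-z_j^\circ+z_j^\circ\log(z_j^\circ/z_j)\big]\ge0,$$
$$\psi(e,h,v)=(e+hv)\big[e+h(v-R^*)_+-3h(R^*-v)_+\big].$$

**Lemma 2.** *Let $z>0$, $m\in\mathcal M$, $h\le1$ and $\eta\|b\|_\infty\le1/2$. Then step (2) produces $z'>0$ with*
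$$V(z')\le V(z)-2\eta\,\psi(|e_i|,h,m^\top z)+\eta^2\|b\|_\infty^2\big(\|z\|_1+2\|z^\circ\|_1\big).$$

*Proof.* We have $z_j'=z_j(1-\eta b_j)^2$, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$. This proves the inequality with $b^\top(z-z^\circ)$ in place of $\psi$.

Put $v=m^\top z$. Since $|(m\odot a_i)^\top z|\le v$ and $h\le1$,
$$|e_i|+hv\le c\le3(|e_i|+hv).$$
Also $a_i^\top(z-z^\circ)=e_i$ and $m^\top z^\circ\le R^*$. Hence
$$b^\top(z-z^\circ)\ge c\big[|e_i|+h(v-R^*)\big]\ge\psi(|e_i|,h,v).\qquad∎$$

**Lemma 3.** *Let $z\ge0$ and $h\le1/(6\Lambda)$, and put $\Delta=(R(z)-R^*)_+$. Then*
$$\frac1n\sum_i\psi(|e_i|,h,R(z))\ge\tfrac12(\bar e+h\Delta)^2 .$$

*Proof.* The function $\psi$ is a convex quadratic in its first argument, so the left side is at least $\psi(\bar e,h,R)$. Lemma 1 gives $3h(R^*-R)_+\le\bar e/2$. Since $R\ge\Delta$, we obtain $\psi(\bar e,h,R)\ge(\bar e+h\Delta)(\bar e/2+h\Delta)$. ∎

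*Proof of Theorem 1.* Let $z^t$ be the state at the start of epoch $t$, and let $U=\{z>0:V(z)\le V(z^0)+1\}$. Because $y\ne0$, we have $z^\circ\ne0$. Thus there are $0<\ell<\ell'$ with $2\ell\le\|z\|_1\le\ell'/2$ on $U$.

Set $\rho_0=\sqrt\ell/(6\Lambda)$. On the set $S=\{z\ge0:\ell\le\|z\|_1\le\ell'\}$, the function $h=\rho/\sqrt{\|z\|_1}$ is Lipschitz and satisfies
$$\rho/\sqrt{\ell'}\le h\le1/(6\Lambda).$$
Also $\|b\|_\infty\le C$ on $S$. Here and below, $C$ is independent of $t$, the schedule and $\rho\le\rho_0$.

Since $\eta_t\le\sqrt\kappa$, for small $\kappa$ an epoch that starts in $U$ stays in $S$. It also satisfies the hypotheses of Lemma 2 and moves $z$ by at most $C\eta_t$.

Suppose $z^0,\dots,z^t\in U$, and put $\bar\eta_t=\sum_{t-T_m<l\le t}\eta_l$, with $\eta_l=0$ for $l<0$. The current mask attains $R(z^{t'})$ for some $t'\in(t-T_m,t]$. Therefore, throughout epoch $t$,
$$|m^\top z-R(z^t)|\le C\bar\eta_t .$$
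Likewise $|e_i|$ and $h$ stay within $C\eta_t$ of their values at $z^t$. As $\psi$ is Lipschitz on bounded sets, summing Lemma 2 over the epoch and applying Lemma 3 at $z^t$ gives
$$V(z^{t+1})\le V(z^t)-n\eta_t(\bar e_t+h_t\Delta_t)^2+C\eta_t\bar\eta_t.\tag{4}$$
By Cauchy–Schwarz, $\sum_t\eta_t\bar\eta_t\le T_m\kappa$. If $CT_m\kappa\le1$, induction shows that $z^t\in U$ for every $t$.

Summing (4) gives $\sum_t\eta_t(\bar e_t+h_t\Delta_t)^2<\infty$. Since $\sum_t\eta_t=\infty$ and $h_t$ is bounded away from zero, a subsequence converges to some $z^\infty\in\mathcal Z^*$.

The whole trajectory is positive and lies in $S$. So (4) also holds, with another $C$, for the potential defined by $z^\circ=z^\infty$. That potential has summable increases and therefore converges. Its limit is zero along the subsequence, so $z^t\to z^\infty$. Motion within an epoch tends to zero as well.

Finally, the limiting predictor $\beta^\infty$ interpolates and satisfies $(\beta^{\infty+},\beta^{\infty-})\le z^\infty$. Hence $\Omega(\beta^\infty)\le R^*\le\Omega(\beta)$ for every interpolator $\beta$. ∎

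### A.2 Proof of Theorem 2

Define $\mathcal M^\downarrow$ in the same way as $\mathcal P^\downarrow$, and let $K=\{\zeta:(\zeta^+,\zeta^-)\in\mathcal M^\downarrow\}$.

**Lemma 4.** *The function $\Omega$ is the support function of the compact convex set $K\subseteq[-1,1]^d$. Thus $\partial\Omega(\beta)=\{\zeta\in K:\zeta^\top\beta=\Omega(\beta)\}$. Moreover,*
$$\operatorname{dist}^2(0,\partial\Omega(\beta))=\min\{\|u\|^2:u\in\mathcal M^\downarrow,\ u^\top(\beta^+,\beta^-)=\Omega(\beta)\}.$$

*Proof.* Positive parts are convex functions, and $\mathcal M^\downarrow$ is convex and closed downwards in the orthant. So $K$ is convex. For $\zeta\in K$, the vector $u=(\zeta^+,\zeta^-)$ has the same norm, and
$$\zeta^\top\beta\le u^\top(\beta^+,\beta^-)\le\Omega(\beta).$$
Conversely, take any $u\in\mathcal M^\downarrow$ that attains $\Omega(\beta)$, and set it to zero outside the support of $(\beta^+,\beta^-)$. The result equals $(\zeta^+,\zeta^-)$ for some $\zeta\in K$ with $\zeta^\top\beta=\Omega(\beta)$ and $\|\zeta\|\le\|u\|$. ∎

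The statistical dimension of a closed convex cone $D$ is $\delta(D)=\mathbb E\big(\sup_{v\in D,\|v\|\le1}g^\top v\big)^2$. We use two published results.

- **[12, Theorem 4.3].** If $\Omega$ is a norm and $D$ is its closed descent cone at $\beta^*\ne0$, then
$$|\delta(D)-n^*|\le\frac{2\max_{\zeta\in\partial\Omega(\beta^*)}\|\zeta\|}{\Omega(\beta^*/\|\beta^*\|)}.$$
- **[13, Theorem I].** Fix $c_1,\xi\in(0,1)$, and let $D\subset\mathbb R^d$ be a closed convex cone with $\delta(D)\ge c_1d$. A random sign matrix has $\ker X\cap D=\{0\}$ if $n\ge(1+\xi)\delta(D)$, and $\ker X\cap D\ne\{0\}$ if $n\le(1-\xi)\delta(D)$. Each holds with probability tending to one as $d\to\infty$, uniformly in $D$.

*Proof of Theorem 2.* We have $y\ne0$ with probability at least $1-2^{-n}$. In terms of the directional derivative, the descent cone is $D=\{v:\Omega'(\beta^*;v)\le0\}$. The first result gives $|\delta(D)-n^*|\le2\sqrt d/c_0$.

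If $\ker X\cap D=\{0\}$, then $\beta^*$ is the unique minimizing interpolator. The second result and Theorem 1 therefore prove part 1.

For part 2, consider the closed convex cones $D_\theta=\{v:\Omega'(\beta^*;v)+\theta\|v\|\le0\}$. Their union over $\theta>0$ is dense in $D$, because $\Omega'(\beta^*;-\beta^*)<0$. By monotone convergence, some $\theta>0$ has $\delta(D_\theta)\ge\delta(D)-1$. The second result, applied to $D_\theta$, gives a direction of strict descent in $\ker X$. So $\beta^*$ is not a minimizer, and by Theorem 1 it is not the limit. ∎

### A.3 Proof of Theorem 3

From now on write $L=2\log(1/p)$ and
$$q(\tau)=\mathbb E(g_1-\tau)_+^2=\frac{e^{-\tau^2/2}}{\sqrt{2\pi}}\int_0^\infty x^2e^{-\tau x-x^2/2}\,dx .$$
Thus $2q(\tau)\le e^{-\tau^2/2}$ for $\tau\ge0$, and $q(\tau)\sim\sqrt{2/\pi}\,\tau^{-3}e^{-\tau^2/2}$ as $\tau\to\infty$.

We have $\Omega(\beta)=\sum_G\omega(\beta_G)$, where $\omega(v)=\phi(v^+)+\phi(v^-)$. Hence $J$ is a sum over groups.

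**Zero groups.** We have $\omega(v)\ge\lambda(\|v^+\|+\|v^-\|)\ge\lambda\|v\|$, with equality for some unit vector $v\ge0$. So $K_0=\partial\omega(0)$ contains the ball of radius $\lambda$ and lies in the half-space $v^\top\zeta\le\lambda$. Each zero group contributes the nonincreasing function $Q(\tau)=\mathbb E\operatorname{dist}^2(g_G,\tau K_0)$, and
$$q(\lambda\tau)\le Q(\tau)\le\mathbb E(\|g_G\|-\lambda\tau)_+^2 .$$
Consequently $Q(\tau)=\exp\big(-(1+o(1))\lambda^2\tau^2/2\big)$ as $\tau\to\infty$.

**Nonzero groups.** By Lemma 4, the shortest subgradient of $\omega$ at $\beta_G^*$ has squared norm $\sigma_G=\sigma(\beta_G^{*+})+\sigma(\beta_G^{*-})$. The group contributes at least $\tau^2\sigma_G$, by Jensen's inequality. It contributes at most $\tau^2\sigma_G+M$, by choosing that subgradient.

Every subgradient satisfies $\zeta^\top\beta_G^*=\omega(\beta_G^*)\ge\lambda\|\beta_G^*\|$, so $\sigma_G\ge\lambda^2$. Also $\sigma_G$ is at most the number of nonzero entries in the group. Thus $\Sigma=\sum_G\sigma_G$ lies in $[\lambda^2r/M,\,r]$.

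**Optimizing $\tau$.** There are $I=(1+o(1))d/M$ zero groups, and
$$0\le J(\tau)-\tau^2\Sigma-IQ(\tau)\le Mr .$$
Fix $\xi\in(0,1)$. At $\lambda^2\tau^2=(1+\xi)L$ we have $IQ=rp^{\xi+o(1)}$, so $J\le(1+\xi+o(1))L\Sigma/\lambda^2$.

If $\lambda^2\tau^2\le(1-\xi)L$, then $IQ\ge rp^{-\xi+o(1)}$, which exceeds every fixed multiple of $rL$. For all other $\tau$ we have $J\ge(1-\xi)L\Sigma/\lambda^2$. Letting $\xi\to0$ proves (3). ∎

### A.4 Proof of Theorem 4

For the $N{:}M$ pattern, $\mathcal P^\downarrow=\{u\in[0,1]^M:\|u\|_1\le N\}$, and $\phi$ is the sum of the $N$ largest entries.

**(a)** A nonincreasing vector $z\ge0$ is a nonnegative combination of the indicators of the sets $\{1,\dots,j\}$, and $\phi$ is linear on such vectors. By the triangle inequality, $\phi(z)/\|z\|$ is smallest at one of these indicators. Therefore
$$\lambda=\min_{1\le j\le M}\frac{\min(j,N)}{\sqrt j}=\min\Big\{1,\frac N{\sqrt M}\Big\}.$$

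Let $z$ have $j$ nonzero entries. If $N\ge j$, then $\sigma(z)=j$. Otherwise, suppose $A$ entries exceed the $N$-th largest entry and $l$ entries equal it. A maximizing $u$ equals one on the former and spreads the mass $N-A$ over the latter. Spreading it evenly minimizes the norm, so
$$\sigma(z)=A+(N-A)^2/l.\tag{5}$$
Without ties, $\sigma(z)=\min(j,N)$. Substituting in (3) proves (a).

**(b)** Extend (5) to real $N$ on each interval $[A,A+l]$, and by the constant $j$ for $N\ge j$. This function is continuous and nondecreasing, which proves the claim for $N\ge\sqrt M$. On each of the intervals,
$$\frac{d}{dN}\frac{\sigma}{N^2}=\frac{2A}{N^3}\Big(\frac{N-A}{l}-1\Big)\le0 .$$
The ratio is also nonincreasing for $N\ge j$. Since $\sigma/\lambda^2=M\sigma/N^2$ when $N\le\sqrt M$, the other claim follows.

**(c)** Let $m_0$ be a largest mask in $\mathcal P$, with $k_0$ ones. Any $u\in\mathcal P^\downarrow$ with $u^\top m_0=k_0$ equals one on the support of $m_0$, so $\sigma(m_0)=k_0$. Evaluating $\phi$ at a coordinate vector and at $\mathbf 1/\sqrt M$ gives $\lambda\le\min(1,k_0/\sqrt M)$. Hence
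$$\sigma(m_0)/\lambda^2\ge\max(k_0,M/k_0)\ge\sqrt M .$$
Apply (3) to a signal whose nonzero groups all equal $m_0$. For the pattern $\sqrt M{:}M$, we have $\lambda=1$ and $\sigma\le\sqrt M$, which gives the upper bound.

**(d)** We refine the three steps of A.3. Here $\lambda=1$, and that proof lets us restrict to $\tau^2\ge L/2$, so $\tau\to\infty$.

*Zero groups.* The set $K_0$ is defined by the constraints $\pm\zeta_j\le1$ and $\pm\sum_{j\in T}\zeta_j\le N$ for nonempty $T\subseteq\{1,\dots,M\}$. Exactly $2M+2$ of these hyperplanes are at distance one from the origin. Their unit normals $\nu$ are the signed coordinate vectors and $\pm\mathbf 1/\sqrt M$. All the other hyperplanes are farther away.

Choose $\alpha>1$ so close to one that the ball of radius $\alpha$ misses the farther hyperplanes, and its caps $\{\nu^\top\zeta\ge1\}$ are disjoint. Projecting a point of a cap onto that cap's hyperplane keeps it in the cap, so the projection lies in $K_0$. Therefore
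$$\operatorname{dist}^2(g_G,\tau K_0)=\sum_\nu(\nu^\top g_G-\tau)_+^2\qquad\text{whenever }\|g_G\|\le\alpha\tau .$$
The event $\|g_G\|>\alpha\tau$ contributes $o(q(\tau))$ to the expectation of either side. Thus $Q(\tau)\sim(2M+2)\,q(\tau)$.

*Nonzero groups.* Let the group have $j=j^++j^-$ nonzero entries. If $j^+>N$ or $j^->N$, then $\sigma_G\le j-1$. The group then contributes at most $(j-1)\tau^2+M\le j\tau^2$ for large $\tau$.

Otherwise the subgradients equal the signs of $\beta_G^*$ on its support. On the other coordinates they range over
$$E=\{\zeta\in[-1,1]^{M-j}:\|\zeta^+\|_1\le N-j^+,\ \|\zeta^-\|_1\le N-j^-\}.$$
As $\tau\to\infty$, the set $\tau E$ increases to the whole space, an orthant or $\{0\}$, according as none, one or both of $j^\pm$ equal $N$. By dominated convergence, the contribution is $j(1+\tau^2)+o(1)$ plus $0$, $(M-j)/2$ or $M-2N$, respectively. This extra term is at most $j(N-1)/2$, with equality when $(j^+,j^-)=(N,0)$.

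Summing over the groups gives
$$\frac{J(\tau)}r\le1+\frac{N-1}2+o(1)+\tau^2+(1+o(1))\Big(1+\frac1M\Big)\frac2p\,q(\tau),\tag{6}$$
with equality for the signals named in (d).

*Optimizing $\tau$.* For dense SAM the function $J$ is
$$J_1(\tau)=r(1+\tau^2)+2(d-r)q(\tau).\tag{7}$$
Put $\Psi(T)=\min_{\tau\ge0}[\tau^2+Tq(\tau)]$, so that $n^*_{\rm SAM}/r=1+\Psi(2(1-p)/p)$. As in A.3, the minimizer satisfies $\tau^2\sim2\log T$ as $T\to\infty$.

For fixed $x$ we have $q(\sqrt{\tau^2+x})/q(\tau)\to e^{-x/2}$. Given $C>0$, shifting the optimal $\tau^2$ by any $x>2\log C$ therefore shows that $\limsup[\Psi(CT)-\Psi(T)]\le2\log C$. Applying this to $1/C$ as well gives
$$\Psi(CT)-\Psi(T)\to2\log C .$$
Since $\Psi$ is monotone, the same holds with $C+o(1)$ in place of $C$. Minimizing (6) and taking $C=1+1/M$ proves (d). ∎

### A.5 Proof of Theorem 5

Summing over the $d/B$ blocks, define the norm
$$W(\zeta)=\sum_G\big(\|\zeta_G^+\|_\infty+\|\zeta_G^-\|_\infty\big).$$
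The set $K$ of Lemma 4 is $\{\zeta:\|\zeta\|_\infty\le1,\ W(\zeta)\le k\}$. We have $W(\zeta)\le\sqrt{2d/B}\,\|\zeta\|$ and $\mathbb EW(g)=2d\mu_B/B$. Hence $\operatorname{dist}(g,\tau K)\ge(W(g)-\tau k)_+/\sqrt{2d/B}$, and Jensen's inequality gives
$$J(\tau)\ge\frac{2d}B(\mu_B-\tau\gamma)_+^2.\tag{8}$$

Suppose that at most $k$ blocks of $(\beta^{*+},\beta^{*-})$ are nonzero. This holds in (a) and (b), where $r\le k$. Then $\Omega(\beta^*)=\|\beta^*\|_1$, and
$$\partial\Omega(\beta^*)=D_1\cap\{W\le k\},\tag{9}$$
where $D_1$ is the subdifferential of $\|\cdot\|_1$ at $\beta^*$. In particular $J\ge J_1\ge r\tau^2$.

Let $\hat\zeta$ be the projection of $g$ onto $\tau D_1$. It equals $\tau\operatorname{sgn}\beta^*$ on the support of $\beta^*$, and $g$ clipped to $[-\tau,\tau]$ elsewhere.

**(a)** Now $W=\|\cdot\|_1$ and $k=2\gamma d$. By (7), $J_1/d$ is independent of $d$, strictly convex and coercive, and its minimizer is $\tau_p$. Put
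$$H(\tau)=\mathbb E\|\hat\zeta\|_1/d=p\tau+(1-p)\,\mathbb E\min(|g_1|,\tau).$$
The equation defining $\tau_p$ gives $H(\tau_p)=(1-p)\,\mathbb E|g_1|=2\gamma_c\tau_p$.

For $\zeta\in\tau\,\partial\Omega(\beta^*)$, the projection inequality gives $\|g-\zeta\|^2\ge\|g-\hat\zeta\|^2+\|\hat\zeta-\zeta\|^2$. Also $\|\hat\zeta-\zeta\|\ge(\|\hat\zeta\|_1-\tau k)_+/\sqrt d$. By Jensen's inequality,
$$J(\tau)/d\ge J_1(\tau)/d+(H(\tau)-2\gamma\tau)_+^2 .$$
If $\gamma<\gamma_c$, the last term is continuous and positive at $\tau_p$. The minimum of the right side then exceeds $n^*_{\rm SAM}/d$ by a positive constant.

If $\gamma\ge\gamma_c$, take $\tau=\tau_p$. The excess $Y=(\|\hat\zeta\|_1-\tau k)_+$ has mean $O(\sqrt d)$, since $\|\hat\zeta\|_1$ has mean at most $\tau k$ and variance at most $\tau^2d$. Because $k\ge r$, we can shrink the entries off the support by a total of $Y$ and reach $\tau\,\partial\Omega(\beta^*)$. This move has squared length at most $\tau Y$. Thus $\sqrt{J(\tau)}\le\sqrt{J_1(\tau)}+O(d^{1/4})$, which gives $n^*=n^*_{\rm SAM}+o(d)$.

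**(b)** Fix $\xi\in(0,1)$. By (9), $n^*\ge n^*_{\rm SAM}=(1+o(1))rL$. If $\tau\ge(1-\xi)\mu_B/\gamma$, then $J\ge(1-\xi)^2r\mu_B^2/\gamma^2$. For smaller $\tau$, (8) gives $J\ge2d\xi^2\mu_B^2/B$. This is eventually larger, because $p/\gamma^2\to0$. The lower bound follows.

For the upper bound take $\tau=(1+\xi)\max\{\sqrt L,\mu_B/\gamma\}$. We have $W(\hat\zeta)\le W(g)+\tau r$. For small $p$,
$$\tau(k-r)\ge(1+\xi)\Big(1-\frac{Bp}{2\gamma}\Big)\mathbb EW(g)\ge(1+\xi/2)\,\mathbb EW(g).$$
By the law of large numbers and (9), $\hat\zeta\in\tau\,\partial\Omega(\beta^*)$ with probability tending to one as $d\to\infty$. On the complementary event, use the point equal to $\hat\zeta$ on the support and zero elsewhere. By Cauchy–Schwarz, that event contributes $o(d)$. Since $2q(\tau)\le p$,
$$J(\tau)\le J_1(\tau)+o(d)\le r(2+\tau^2)+o(d).$$
Letting $d\to\infty$, then $p\to0$, then $\xi\to0$ proves (b).

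**(c)** Suppose first that at most $k$ blocks are nonzero. For $\tau\le\mu_B/(2\gamma)$, (8) gives $J\ge d\mu_B^2/(2B)$. For larger $\tau$, we have $J\ge r\tau^2\ge d\mu_B^2/4$.

If more than $k$ blocks are nonzero, a small change in a zero block cannot bring it among the $k$ largest. Every subgradient then vanishes on the zero blocks of $\beta^*$. These contain at least $d-Br\ge d/2$ coordinates, so $J\ge d/2$. ∎
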